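# Minimax-Optimal Aggregation for Unbounded Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rates known for aggregation in density ratio estimation (DRE) require a bounded kernel. For logistic regression, this confines the ratio to a compact subset of $(0,\infty)$ and excludes any two distinct Gaussians. We remove the restriction and determine the minimax risk up to constants for every smoothness $r\ge0$, capacity $\alpha\ge1$, kernel moment order $s>0$ and ratio moment order $\nu\in[0,\infty]$, where $\nu=0$ means no condition. The risk has four regimes. Two of them are caused by the unboundedness of the log-ratio, and we find their exact logarithmic factors. One aggregation procedure attains all these rates without knowing any of the four parameters. The upper bound extends to the other standard losses when the ratio lies in a known range.

## 1 Introduction

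Suppose that we observe $M$ points from a density $p$ and $N$ points from a density $q$, and wish to recover $\beta=p/q$. Gruber et al. (2026) aggregate Tikhonov estimators of $\beta$ in a reproducing kernel Hilbert space (RKHS). Under a source condition of order $r\in(0,\frac12]$ and a capacity condition of order $\alpha$, their main theorem bounds the Bregman error, with high probability and for large samples, by

$$C\,(M+N)^{-\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1}}.\tag{1}$$

The kernel is assumed to be bounded, so all functions in the RKHS are bounded. Logistic regression models $\log\beta$, which is unbounded in the most common examples. The assumption is also central to the analysis. Self-concordance compares the Hessians at two functions when their difference is uniformly small, and for an unbounded kernel a small RKHS distance no longer ensures this.

We therefore aggregate differently. Squared residuals of a pilot estimator give an operator that dominates the unknown Hessian in expectation, however poor the pilot is. We build Gaussian models from this operator and mix their predictions. The mixture inherits at most a quarter of the pilot's error, so repeating the step removes the influence of the pilot.

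The paper contributes the following.

- We prove an adaptive upper bound for unbounded kernels and unbounded ratios, for all $r\ge0$ and all sample sizes $M+N\ge 4$ (Theorem 1).
- We prove a lower bound of the same order, including logarithmic factors (Theorem 2).
- As a consequence, logistic DRE retains the rate (1) with no moment condition on the ratio, as soon as the kernel has a moment of an explicit finite order. Below that order, we determine exactly when and by how much moments of the ratio help.

## 2 Background

Let $\rho$ be the law of $(x,y)$, where $y$ is uniform on $\{-1,1\}$ and $x$ has density $p$ if $y=1$ and $q$ otherwise. Then $\eta(x):=\rho(y=1\mid x)=\beta(x)/(1+\beta(x))$. For a loss $\ell$, let $\psi(u)$ minimize $u\ell(1,\cdot)+(1-u)\ell(-1,\cdot)$, and set

$$g=\frac{\psi^{-1}}{1-\psi^{-1}},\qquad W(u)=u\,\ell''(1,\psi(u))+(1-u)\,\ell''(-1,\psi(u)).$$

Write $\mathcal R(f)=\mathbb E\,\ell(y,f(x))$. The Bregman divergence $B_F$ associated with $\ell$ satisfies (Menon & Ong, 2016, Proposition 3)

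$$B_F(\beta,g(f))=2\big(\mathcal R(f)-\mathcal R(\psi\circ\eta)\big).\tag{2}$$

We use $B_F$ only through the right-hand side, which may be taken as its definition.

**Example 1.** The four methods considered by Gruber et al. (2026) are as follows.

| Method | $\ell(1,t)$ | $\ell(-1,t)$ | $\psi(u)$ | $W(u)$ |
|---|---|---|---|---|
| LR | $\log(1+e^{-t})$ | $\log(1+e^t)$ | $\log\frac u{1-u}$ | $u(1-u)$ |
| Exp | $e^{-t}$ | $e^t$ | $\frac12\log\frac u{1-u}$ | $2\sqrt{u(1-u)}$ |
| SQ | $(1-t)^2$ | $(1+t)^2$ | $2u-1$ | $2$ |
| KuLSIF | $-t$ | $t^2/2$ | $\frac u{1-u}$ | $1-u$ |

## 3 Related Work

The closest results are those of Gruber et al. (2026) and the balancing principle of Zellinger et al. (2023), both based on Marteau-Ferey et al. (2019). Beugnot et al. (2021) and Gruber et al. (2024) study $r>\frac12$ through iterated regularization. These analyses use bounded features.

Unbounded ratios are treated by Xu et al. (2025) under sub-exponential tails. Liu et al. (2026) assume a moment of order greater than two and place the bounded relative ratio in the RKHS of a bounded kernel. Their model and error measure differ from ours. For least squares, Bayer & Kellermann (2026) give upper bounds for heavy-tailed signature kernels. We know of no published minimax rates for unbounded log-ratios under source and capacity conditions on the Hessian.

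Several of our tools come from earlier work. Averaging Bayesian predictions over time is the progressive mixture rule (Yang & Barron, 1999; Catoni, 2004). Norm-plus-log-determinant bounds for Gaussian priors go back to Kakade & Ng (2004) and Seeger et al. (2008), who use a uniform bound on the curvature. We localize the curvature by combining a Gaussian shift with a small-ball estimate, as in van der Vaart & van Zanten (2008). Qian et al. (2024) use design-dependent priors and a transductive online-to-batch conversion for unbounded logistic regression in finite dimension, and we adopt both ideas. Squared-residual weights are familiar from White (1980).

## 4 Problem

**Notation.** As in Gruber et al. (2026), the pooled sample consists of $n=M+N$ independent draws from $\rho$. If $M$ and $N$ are fixed in advance, coin tossing produces such a sample of size $\min\{M,N\}$.

Let $\mathcal H$ be a separable RKHS with measurable kernel $k$ and norm $\|\cdot\|$. Put $\phi(x)=k(x,\cdot)$, $\bar y=(1+y)/2$, $f_{\mathcal H}=\psi\circ\eta$ and $w=W\circ\eta$. The expected Hessian at $f_{\mathcal H}$ is

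$$\mathbf H=\mathbb E[w(x)\,\phi(x)\otimes\phi(x)],\qquad \mathbf H_\lambda=\mathbf H+\lambda I.$$

For LR, let $\mathcal I=(0,1)$ and $\sigma=\psi^{-1}$. For any other loss we are given $\Gamma>1$ with $\Gamma^{-1}\le\beta\le\Gamma$. We then set $\mathcal I=[\frac1{1+\Gamma},\frac\Gamma{1+\Gamma}]$ and let $\sigma$ be the projection onto $\psi(\mathcal I)$ followed by $\psi^{-1}$. Finally, $V(u)=W(u)/(u(1-u))$, which equals $1$ for LR.

**Problem.** Determine the smallest attainable worst-case value of $\mathbb E B_F(\beta,\widehat\beta)$ when $k$ and $\log\beta$ may be unbounded, and attain it without knowing their smoothness or tails.

## 5 Approach

One stage of the method takes a pilot $\tilde\eta:\mathcal X\to\mathcal I$ and two fresh blocks $(x_i',y_i')_{i\le m}$ and $(x_i,y_i)_{i\le m}$.

**Geometry.** From the first block, with $\phi_i'=\phi(x_i')$ and $a_i=V(\tilde\eta(x_i'))(\bar y_i'-\tilde\eta(x_i'))^2$, form

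$$\widehat{\mathbf G}=\frac1m\sum_i a_i\,\phi_i'\otimes\phi_i',\qquad \widehat{\mathbf D}=\frac{\sum_i\|\phi_i'\|^2\,\phi_i'\otimes\phi_i'}{\sum_i\|\phi_i'\|^4},\tag{3}$$

where $0/0=0$. For hyperparameters $\theta=(J,\tau,\zeta,\lambda,t)\in\mathbb N_0\times(2^{\mathbb Z})^4$, define

$$\mathbf A_\theta=\sum_{j=0}^J(\widehat{\mathbf G}/\tau)^j(I+\zeta\widehat{\mathbf D})(\widehat{\mathbf G}/\tau)^j,\qquad \pi_\theta=\frac{2^{-J-|\log_2\tau|-|\log_2\zeta|-|\log_2\lambda|-|\log_2t|}}{162}.$$

The weights $\pi_\theta$ sum to one.

**Models.** For $\mathbf x=(x_1,\dots,x_m)$ and $\mathcal S\subset\{1,\dots,m\}$, let $\phi_i=\phi(x_i)$ and $\Sigma_{\mathcal S}=\sum_{i\in\mathcal S}\phi_i\otimes\phi_i$. Choose $\mathcal S$ to minimize

$$\log\det\Big(I+\frac{\Sigma_{\mathcal S}}{m\lambda t^2}\Big)+|\mathcal S^c|,\tag{4}$$

breaking ties by a fixed rule. Model $\theta$ is the following law $Q_{\theta,\mathbf x}$ of labels $Y_1,\dots,Y_m$. Draw a centered Gaussian vector $(Z_i)_{i\in\mathcal S}$ with covariances $\langle\phi_i,\mathbf A_\theta\phi_j\rangle/(m\lambda)$. Then draw the labels independently, with $Y_i=1$ having probability $\sigma(Z_i)$ for $i\in\mathcal S$ and $\frac12$ otherwise. Thus the model abstains on points that are too costly to fit.

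**Aggregation.** Let $Q_{\mathbf x}=\sum_\theta\pi_\theta Q_{\theta,\mathbf x}$, and let $\mathbf x^{i,x}$ be the inputs of the second block with $x_i$ replaced by $x$. The stage returns

$$\widehat\eta(x)=\frac1m\sum_{i=1}^m Q_{\mathbf x^{i,x}}\big(Y_i=1\mid Y_1=y_1,\dots,Y_{i-1}=y_{i-1}\big)\in\mathcal I.\tag{5}$$

---

**Algorithm 1** Staged DRE aggregation

**Input:** a sample of size $n\ge4$.

**Step 1:** Set $\widehat\eta_0\equiv\frac12$. Let $T$ be the largest integer with $2^{T+2}-4\le n$.

**Step 2:** For $l=1,\dots,T$, compute $\widehat\eta_l$ by (3)–(5) from the pilot $\widehat\eta_{l-1}$ and two unused blocks of size $m=2^l$.

**Return:** $\widehat\beta=\widehat\eta_T/(1-\widehat\eta_T)$.

---

## 6 Results

**Assumption 1** (loss and model). *The functions $\ell(\pm1,\cdot)$ are convex and $C^2$. On $(0,1)$, the link $\psi$ is $C^1$ with $\psi'>0$, and $W$ is positive and locally Lipschitz. Moreover, $f_{\mathcal H}\in\mathcal H$ and $\mathbf H$ has finite trace.*

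All losses in Example 1 qualify.

**Assumption 2** (source condition). *$f_{\mathcal H}=\mathbf H^rv$ for some $r\ge0$ and $\|v\|\le L$.*

**Assumption 3** (capacity condition). *For some $\alpha\ge1$ and all $\lambda>0$,*
$$\mathrm{df}_\lambda:=\mathbb E\big\|\mathbf H_\lambda^{-1/2}\ell'(y,f_{\mathcal H}(x))\phi(x)\big\|^2\le S\lambda^{-1/\alpha}.$$

**Assumption 4** (kernel moment). *$\mathbb E\,k(x,x)^s\le R^{2s}$ for some $s\in(0,\infty)$.*

**Assumption 5** (ratio moment). *$\|\max\{\beta,1/\beta\}\|_{L^\nu(\rho)}\le\Gamma$ for some $\nu\in[0,\infty]$, where $\nu=0$ imposes no condition. For losses other than LR we require $\nu=\infty$.*

Let $\mathcal P$ be the class of distributions satisfying these assumptions for fixed $r,\alpha,s,\nu$, fixed $L,S,R>0$ and fixed $\Gamma>1$. Put $\omega=2\min\{r,1\}(1-1/s)_+$ and

$$\gamma_1=\frac{2r\alpha+\alpha}{2r\alpha+\alpha+1},\quad \gamma_2=\frac{\alpha+\omega}{\alpha+1},\quad \gamma_3=\frac{s(1+\omega)}{s+1},\quad \gamma_4=\frac{\alpha+\omega}{\alpha+1+1/\nu}.$$

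The rate is

$$\varepsilon_n=n^{-\gamma_1}+n^{-\gamma_2}+\min\Big\{n^{-\gamma_3}(\log n)^{-\frac{2s}{s+1}},\ n^{-\gamma_4}(\log n)^{-\frac2{\alpha+1+1/\nu}}\Big\}.\tag{6}$$

For $\nu=0$ we set $\gamma_4=0$ and omit the second entry of the minimum.

**Theorem 1.** *For every kernel, every $\rho\in\mathcal P$ and every $n\ge4$, Algorithm 1 satisfies*
$$\mathbb E\,B_F(\beta,\widehat\beta)\le C\varepsilon_n,$$
*where $C$ depends only on the loss and the parameters of $\mathcal P$.*

**Theorem 2.** *Let $\mathcal X$ be the space of square-summable sequences and $k(x,x')=\langle x,x'\rangle$. Suppose that $\ell(-1,t)=\ell(1,-t)$, as for LR, Exp and SQ. For every choice of the parameters of $\mathcal P$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\widehat\beta}\ \sup_{\rho\in\mathcal P}\ \mathbb E\,B_F(\beta,\widehat\beta)\ge c\,\varepsilon_n,$$
*where the infimum is over all estimators.*

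**Corollary 1.** *Let $\delta\in(0,1)$, $K=\lceil\log_2(2/\delta)\rceil$ and $n'=\lfloor n/(2K)\rfloor\ge4$. For every $\rho\in\mathcal P$, the hold-out choice among $K$ runs of Algorithm 1 described in Appendix C has error at most $C\varepsilon_{n'}$ with probability at least $1-\delta$. The constant $C$ does not depend on $\delta$.*

**Remark 1** (comparison with (1)). Define $s^*\in(1,\infty)$ by

$$1-\frac1{s^*}=\frac{\alpha\max\{r,1\}}{2r\alpha+\alpha+1}.$$

For $s\ge s^*$ we have $\varepsilon_n\asymp n^{-\gamma_1}$ whatever $\nu$ is (see Appendix A). For $r>0$ and $s<s^*$ we have $\gamma_2<\gamma_1$, so (1) is unattainable in the setting of Theorem 2.

A bounded kernel satisfies Assumption 4 for every $s$. For LR we therefore recover (1) on the whole class treated by Gruber et al. (2026). The same holds for Exp once $\Gamma$ is supplied. For SQ and KuLSIF, their bounded-kernel setting also permits an unbounded $\log\beta$, which we do not cover.

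**Remark 2** (four regimes). The polynomial exponent of (6) is $\min\{\gamma_1,\gamma_2,\max\{\gamma_3,\gamma_4\}\}$, and each of the four values occurs. For example, take $r=\frac12$ and $\alpha=\nu=2$:

| $s$ | $2$ | $3/2$ | $4/3$ | $1$ |
|---|---|---|---|---|
| active exponent | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | $\gamma_4$ |
| minimax risk | $n^{-4/5}$ | $n^{-7/9}$ | $n^{-5/7}(\log n)^{-8/7}$ | $(n\log n)^{-4/7}$ |

The last two regimes disappear when $\nu=\infty$. They come from inputs at which $|\log\beta|\asymp\log n$. Such inputs contribute almost nothing to the Hessian, yet the sign of $\log\beta$ has to be learned there.

## 7 Conclusion

We determined the order of the minimax risk of logistic DRE with unbounded kernels and ratios, and attained it with one aggregation procedure. The result is statistical. Algorithm 1 involves a countable mixture of Gaussian integrals, and we have not studied its running time or empirical performance. We also leave open the rates for unbounded ratios under the other three losses.

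## A Proof of Theorem 1

**Sketch of the proof:**

- Lemma 1 reduces the problem to the Kullback–Leibler risk.
- Lemma 2 is an oracle inequality for one stage.
- Lemma 3 finds an operator $\mathbf A_\theta$ with small determinant under which $f_{\mathcal H}$ has small norm.
- Together they give a contraction from one stage to the next.

Constants $C$ depend only on the loss and the parameters of $\mathcal P$. Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence and $\mathcal K(\widehat\eta)=\mathbb E_x\,\mathrm{kl}(\eta(x),\widehat\eta(x))$.

For positive trace-class $X$, write $\mathcal L(X)=\log\det(I+X)$. This functional is monotone, concave and subadditive. It satisfies $\mathcal L(BB^*)=\mathcal L(B^*B)$ and

$$\operatorname{Tr}(X(I+X)^{-1})\le\mathcal L(X)\le\operatorname{Tr}X.$$

**Reduction to $s\le s^*$.** Put $\Theta=2r\alpha+\alpha+1$. At $s=s^*$ we have $\omega=2r\alpha/\Theta$, and hence

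$$\gamma_2=\gamma_1,\qquad \gamma_3\ge\frac{\Theta+2r\alpha}{2\Theta-\alpha}=1-\frac1{2\Theta-\alpha}>\gamma_1.$$

Both $\gamma_2$ and $\gamma_3$ are nondecreasing in $s$, so $\varepsilon_n\asymp n^{-\gamma_1}$ for all $s\ge s^*$. Assumption 4 persists when $s$ decreases. We may therefore assume $s\le s^*$. Then $\omega<1$, and $s<2$ whenever $r>\frac12$.

**Lemma 1.** *There is $c\ge1$, depending only on $\ell$ and $\Gamma$, with the following properties.*

*(a) On $\mathcal I$, the function $V$ is $c$-Lipschitz and $c^{-1}\le V\le c$.*

*(b) For $|h|\le t$, we have $\mathrm{kl}(\eta(x),\sigma(f_{\mathcal H}(x)+h))\le\frac12c_tw(x)h^2$. Here $c_t=c$ if $\nu=\infty$ and $c_t=e^t$ otherwise.*

*(c) If $\widehat\eta$ takes values in $\mathcal I$, then $2\mathbb E_x(\eta-\widehat\eta)^2\le\mathcal K(\widehat\eta)$ and $B_F(\beta,\widehat\eta/(1-\widehat\eta))\le c\,\mathcal K(\widehat\eta)$.*

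*(d) Assumptions 1 and 5 imply $c^{-1}\mathrm{df}_\lambda\le\operatorname{Tr}(\mathbf H\mathbf H_\lambda^{-1})\le c\,\mathrm{df}_\lambda$. With Assumption 3, they imply $\|\mathbf H\|\le C$ and $\mathcal L(\mathbf H/\lambda)\le C\lambda^{-1/\alpha}$.*

*Proof.* Part (a) is trivial for LR and follows from compactness of $\mathcal I$ otherwise.

For LR, the divergence in (b) is the remainder of the first-order Taylor expansion of $z\mapsto\log(1+e^z)$ at $f_{\mathcal H}(x)$. Within distance $t$ of this point, the second derivative is at most $\min\{e^tw(x),\frac14\}$. If $\nu=\infty$, we also have $w\ge1/(4\Gamma)$. For other losses, use $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$, the Lipschitz continuity of $\sigma$, and $\min_{\mathcal I}W>0$.

The first-order condition defining $\psi$, together with its derivative in $u$, gives

$$\ell'(y,\psi(u))=(u-\bar y)\,\psi'(u)W(u).\tag{7}$$

Consequently, predicting $\psi(u')$ when the class probability is $u$ has conditional excess risk

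$$\int_u^{u'}(z-u)\,\psi'(z)^2W(z)\,dz.\tag{8}$$

This equals $\mathrm{kl}(u,u')$ for LR and is comparable to $(u-u')^2$ on $\mathcal I$ otherwise. Pinsker's inequality and (2) give (c).

By (7), $\mathbb E[\ell'(y,f_{\mathcal H}(x))^2\mid x]$ equals $w(x)$ for LR and is comparable to it otherwise. This proves the first claim in (d). Taking $\lambda=\|\mathbf H\|$ bounds $\|\mathbf H\|$, because the trace is then at least $\frac12$. Finally, $\mathcal L(\mathbf H/\lambda)=\int_\lambda^\infty\operatorname{Tr}(\mathbf H\mathbf H_z^{-1})\,dz/z$. ∎

**Lemma 2.** *Conditionally on the pilot and the first block, the estimator (5) satisfies, for every $\theta$,*

$$m\,\mathbb E\mathcal K(\widehat\eta)\le\log\frac1{\pi_\theta}+\frac{m\lambda}2\|\mathbf A_\theta^{-1/2}f_{\mathcal H}\|^2+\frac12\log\det\mathbf A_\theta+C\Big(\frac{c_t}\lambda\Big)^{1/\alpha}+C\,\Xi,$$

*with $\Xi=m(m\lambda t^2)^{-s}$. If $0<\nu<\infty$, the bound also holds with $\Xi=(u^{1/\nu}\lambda t^2)^{-1/\alpha}+mu$ for any $u>0$.*

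*Proof.* The $i$-th function in the sum (5) is independent of $(x_i,y_i)$, and at $x=x_i$ it is a conditional probability of $Q_{\mathbf x}$. Convexity and the chain rule give

$$m\,\mathbb E\mathcal K(\widehat\eta)\le\mathbb E\log\frac{\prod_i\rho(y_i\mid x_i)}{Q_{\mathbf x}(\mathbf y)}\le\log\frac1{\pi_\theta}+\mathbb E\log\frac{\prod_i\rho(y_i\mid x_i)}{Q_{\theta,\mathbf x}(\mathbf y)}.\tag{9}$$

*A localized change of measure.* Fix $\mathbf x$, and write $\mathbf A=\mathbf A_\theta$ and $\chi=(m\lambda t^2)^{-1}$. We work in the finite-dimensional span of $f_{\mathcal H}$ and all $\phi_i,\phi_i'$, which contains the range of $\mathbf A-I$. There $Z_i=f(x_i)$, where $f$ has the density $\varphi$ of $\mathcal N(0,\mathbf A/(m\lambda))$. Take $\Sigma'\in\{0,\Sigma_{\mathcal S}/t^2\}$ and put

$$\mathbf C=c_t\sum_{i=1}^mw(x_i)\,\phi_i\otimes\phi_i+\Sigma'.$$

Let $\tilde\varphi$ be the density of $h\sim\mathcal N(0,(m\lambda I+\mathbf C)^{-1})$ conditioned on $\{|h(x_i)|\le t\text{ for all }i\in\mathcal S\}$, and let $P_0$ be the probability of this event. On the event,

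$$\begin{aligned}\log\frac{\tilde\varphi(h)}{\varphi(f_{\mathcal H}+h)}={}&-\log P_0+\frac12\mathcal L\Big(\frac{\mathbf C}{m\lambda}\Big)+\frac12\log\det\mathbf A-\frac12\langle h,\mathbf Ch\rangle\\&+\frac{m\lambda}2\Big(\|\mathbf A^{-1/2}(f_{\mathcal H}+h)\|^2-\|h\|^2\Big).\end{aligned}$$

Since $\tilde\varphi$ is symmetric and $\mathbf A\succeq I$, the last bracket has mean at most $\|\mathbf A^{-1/2}f_{\mathcal H}\|^2$ under $\tilde\varphi$.

Let $\Lambda(f)$ be the likelihood of $\mathbf y$ in model $\theta$ given $f$. By Jensen's inequality,

$$-\log Q_{\theta,\mathbf x}(\mathbf y)\le\mathbb E_{h\sim\tilde\varphi}\Big[-\log\Lambda(f_{\mathcal H}+h)+\log\frac{\tilde\varphi(h)}{\varphi(f_{\mathcal H}+h)}\Big].$$

By Lemma 1(b), the expectation over the labels of $\log(\prod_i\rho(y_i\mid x_i)/\Lambda(f_{\mathcal H}+h))$ is at most $\frac12\langle h,\mathbf Ch\rangle+|\mathcal S^c|\log2$. The quadratic terms cancel. Hence, given $\mathbf x$, the last term of (9) is at most

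$$\frac{m\lambda}2\|\mathbf A^{-1/2}f_{\mathcal H}\|^2+\frac12\log\det\mathbf A+\frac12\mathcal L\Big(\frac{\mathbf C-\Sigma'}{m\lambda}\Big)+\Upsilon,\qquad \Upsilon=\frac12\mathcal L\Big(\frac{\Sigma'}{m\lambda}\Big)+|\mathcal S^c|-\log P_0.$$

By concavity, the third term has expectation at most $\frac12\mathcal L(c_t\mathbf H/\lambda)\le C(c_t/\lambda)^{1/\alpha}$.

*Bounding $\Upsilon$.* Šidák's (1967) inequality states that every centered Gaussian vector $(G_i)$ satisfies $\mathbb P(|G_i|\le t\ \forall i)\ge\prod_i\mathbb P(|G_i|\le t)$. For standard normal $G$ and any $b>0$, we have

$$-\log\mathbb P(|G|\le z^{-1/2})\le C_bz^b\qquad(z>0),$$

because the left side vanishes faster than any power at zero and grows logarithmically at infinity. Thus

$$-\log P_0\le C_b\sum_{i\in\mathcal S}\big(t^{-2}\langle\phi_i,(m\lambda I+\Sigma')^{-1}\phi_i\rangle\big)^b.$$

For the first claim take $\Sigma'=0$ and $b=s$. If $i\notin\mathcal S$, minimality in (4) and subadditivity force $\chi\|\phi_i\|^2\ge1$. Hence $\Upsilon\le C\sum_{i\le m}(\chi\|\phi_i\|^2)^s$, whose mean is at most $Cm\chi^s$.

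For the second claim take $\Sigma'=\Sigma_{\mathcal S}/t^2$ and $b=1$. The sum over $\mathcal S$ equals $\operatorname{Tr}(\chi\Sigma_{\mathcal S}(I+\chi\Sigma_{\mathcal S})^{-1})\le\mathcal L(\chi\Sigma_{\mathcal S})$. So $\Upsilon$ is at most $C$ times the minimum of (4). Compare with

$$\mathcal S_0=\{i:\max\{\beta(x_i),1/\beta(x_i)\}\le\Gamma u^{-1/\nu}\}.$$

Markov's inequality gives $\mathbb E|\mathcal S_0^c|\le mu$. The loss is LR, so $w(x_i)\ge u^{1/\nu}/(4\Gamma)$ for $i\in\mathcal S_0$. Therefore $\mathbb E\Sigma_{\mathcal S_0}\preceq4\Gamma u^{-1/\nu}m\mathbf H$. Concavity and Lemma 1(d) finish the proof. ∎

**Lemma 3.** *Fix the pilot. Let $\Delta=\eta-\tilde\eta$, $\epsilon=\mathbb E_x\Delta^2$ and $\bar s=2\max\{s,1\}/(s+1)$. There are $J\le r+1$ and $\tau,\zeta\in2^{\mathbb Z}$, which may depend on $\rho$ and the first block, such that $|\log\tau|+|\log\zeta|\le C\log m$ and the corresponding operator $\mathbf A$ satisfies*

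$$\mathbb E\log\det\mathbf A\le Cm^{1-\gamma_1}+m\epsilon,\qquad \mathbb EU^{\bar s}\le C,$$

*where $U=\max\{1,m^{\omega/2}\|\mathbf A^{-1/2}f_{\mathcal H}\|\}$.*

*Proof.* If $\omega=0$, take $J=0$ and $\tau=\zeta=1$. Then $\log\det\mathbf A\le1$ and $U\le C$.

Now let $r>0$ and $s>1$, so that $\bar s\le\min\{s,2\}$. Only the first block occurs in this proof, and we drop the primes. Put

$$\mu=m^{-(1-1/s)},\qquad J=\lceil r\rceil,\qquad C_0=1+2J(J+1)cR^2,\qquad \hat\epsilon=\frac1m\sum_i\Delta(x_i)^2.$$

Choose powers of two with

$$1\le\frac{\tau}{C_0\,\mu^{1/\max\{r,1\}}}<2,\qquad \frac14\le\frac{(J+1)\zeta}{1+m\hat\epsilon}<\frac12.$$

Then $\tau\ge C_0\mu$ and $\tau^r\le Cm^{-\omega/2}$. Since $s\le s^*$, also $\tau^{-1/\alpha}\le m^{1-\gamma_1}$.

The conditional mean of $a_i$ given $x_i$ is $\bar a(x_i)$, where $\bar a=V(\tilde\eta)(\eta(1-\eta)+\Delta^2)$. By Lemma 1(a),

$$0\le a_i\le c,\qquad c^{-2}w\le\bar a\le c^2w+c\Delta^2,\qquad|\bar a-w|\le2c|\Delta|.\tag{10}$$

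*The determinant.* Let $X=\widehat{\mathbf G}/\tau$ and $P=I+\zeta\widehat{\mathbf D}$. For $j\ge1$,

$$\mathcal L(X^jPX^j)=\mathcal L(P^{1/2}X^{2j}P^{1/2})\le\log\det P+\mathcal L(X^{2j})\le\zeta+2j\mathcal L(X).$$

Subadditivity gives $\log\det\mathbf A\le(J+1)\zeta+J(J+1)\mathcal L(X)$. By Hölder's inequality and $|\Delta|\le1$,

$$\mathbb E[\Delta^2\|\phi\|^2]\le R^2\epsilon^{1-1/s}\le R^2\mu(1+m\epsilon).$$

Hence (10) and concavity yield $\mathbb E\mathcal L(X)\le C\tau^{-1/\alpha}+cR^2(1+m\epsilon)/C_0$. The choices of $C_0$ and $\zeta$ now give $\mathbb E\log\det\mathbf A\le Cm^{1-\gamma_1}+1+m\epsilon$.

For the bound on $U$ we repeatedly use

$$BB^*\preceq\mathbf A\ \Longrightarrow\ \|\mathbf A^{-1/2}Bz\|\le\|z\|.\tag{11}$$

Let $\Pi$ be the spectral projection of $\mathbf H$ onto $(\tau,\infty)$. Since $\|(I-\Pi)f_{\mathcal H}\|\le L\tau^r$ and $\mathbf A\succeq I$, it remains to treat $\Pi f_{\mathcal H}$.

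*The case $r\le\frac12$.* We use a sampling argument in the style of Maurey. Write $\Pi f_{\mathcal H}=\mathbf Hu=\mathbb E[wu\phi]$ with $u=\mathbf H^{r-1}\Pi v$. Then $\mathbb E[wu^2]\le L^2\tau^{2r-1}$. Define

$$b=\frac{wu}{\bar a}\,\mathbf 1\{\|\phi\|^2\le m\tau\},\qquad\tilde f=\frac1m\sum_ia_ib(x_i)\phi_i.$$

By (10), $\mathbb E[\bar ab^2]\le C\tau^{2r-1}$. The operator $B$ with columns $\sqrt{a_i/(m\tau)}\,\phi_i$ satisfies $BB^*=X\preceq I+X^2\preceq\mathbf A$. Using (11), independence and Cauchy–Schwarz, respectively, we obtain

$$\mathbb E\|\mathbf A^{-1/2}\tilde f\|^2\le\tau\,\mathbb E[\bar ab^2]\le C\tau^{2r},$$

$$\mathbb E\|\tilde f-\mathbb E\tilde f\|^2\le c\tau\,\mathbb E[\bar ab^2]\le C\tau^{2r},$$

$$\|\mathbf Hu-\mathbb E\tilde f\|^2\le\mathbb E[wu^2]\;\mathbb E\big[w\|\phi\|^2\mathbf 1\{\|\phi\|^2>m\tau\}\big]\le C\tau^{2r-1}(m\tau)^{1-s}.$$

Since $(m\tau)^{1-s}=\tau(\mu/\tau)^s\le\tau$, the three bounds give $\mathbb EU^2\le C$.

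*The case $r>\frac12$.* Here $s<2$. Let $Y=\mathbf H/\tau$ and $v_1=Y^{r-J}\Pi v$, so that $\|v_1\|\le L$ and $\Pi f_{\mathcal H}=\tau^rY^Jv_1$. Telescoping $Y^J-X^J$ gives

$$\Pi f_{\mathcal H}=\tau^rX^Jv_1+\sum_{j=0}^{J-1}X^j(\mathbf H-\widehat{\mathbf G})z_j,\qquad z_j=\tau^{r-1}Y^{r-1-j}\Pi v.\tag{12}$$

We have $\|z_j\|\le L\tau^{r-1}$ if $r\le1$, and $\|z_j\|\le L\|\mathbf H\|^{r-1}$ otherwise. In both cases $\mu\|z_j\|\le Cm^{-\omega/2}$.

Split $\mathbf H-\widehat{\mathbf G}=\mathbf E_1+\mathbf E_2$, where $\mathbf E_2=\frac1m\sum_i(w-\bar a)(x_i)\,\phi_i\otimes\phi_i$. Then $-\mathbf E_1$ is the centered average of the independent operators $(a_i-\bar a(x_i)+w(x_i))\phi_i\otimes\phi_i$. Put $\hat\mu=\frac1m(\sum_i\|\phi_i\|^4)^{1/2}$. Symmetrization in the Hilbert–Schmidt norm and $s\le2$ give

$$\mathbb E\|\mathbf E_1\|^s\le C\,\mathbb E\hat\mu^s\le Cm^{-s}\sum_i\mathbb E\|\phi_i\|^{2s}\le C\mu^s.$$

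Let $B$ have columns $\sqrt\zeta\,\|\phi_i\|\phi_i/(m\hat\mu)$, so that $BB^*=\zeta\widehat{\mathbf D}$. By (10) and $|z_j(x_i)|\le\|z_j\|\|\phi_i\|$, we can write $\mathbf E_2z_j=B\tilde z_j$ with

$$\|\tilde z_j\|^2\le4c^2\,\frac{m\hat\epsilon}\zeta\,\hat\mu^2\|z_j\|^2\le C\hat\mu^2\|z_j\|^2.$$

Both $X^{2j}$ and $X^jBB^*X^j$ are dominated by $\mathbf A$ for $j\le J$. Applying (11) to each term of (12) gives $U\le C(1+(\|\mathbf E_1\|+\hat\mu)/\mu)$. Thus $\mathbb EU^s\le C$. ∎

**Proof of Theorem 1.** Consider a stage of size $m$ and write $\varepsilon=\varepsilon_m$. Lemma 2 holds for all $\theta$ given the first block, so $\theta$ may depend on that block. Take $J,\tau,\zeta$ from Lemma 3, and take $\lambda\in2^{\mathbb Z}$ within a factor two of $\varepsilon m^\omega U^{-2/(s+1)}$. Put

$$P_2=\frac{c_t}{m^{\alpha+\omega}\varepsilon^{\alpha+1}},\qquad P_3=\frac1{t^2m^{1+\omega}\varepsilon^{1+1/s}},\qquad P_4=\frac1{t^2m^{\alpha+\omega}\varepsilon^{\alpha+1+1/\nu}},$$

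where $P_4$ is used only if $0<\nu<\infty$. Substitution shows that the four quantities

$$\lambda\|\mathbf A^{-1/2}f_{\mathcal H}\|^2,\qquad m^{-1}(c_t/\lambda)^{1/\alpha},\qquad(m\lambda t^2)^{-s},\qquad m^{-1}(\varepsilon^{1/\nu}\lambda t^2)^{-1/\alpha}$$

are at most $C\varepsilon U^{\bar s}$ times $1$, $P_2^{1/\alpha}$, $P_3^s$ and $P_4^{1/\alpha}$, respectively. We choose $t\in2^{\mathbb Z}$ so that $P_2$ and one of $P_3,P_4$ are bounded.

- If $\nu=\infty$, take $t\asymp m^{1/(2s)}$. Since $c_t=c$ and $\varepsilon\ge m^{-\gamma_2}\ge1/m$, both $P_2$ and $P_3$ are bounded.
- If $\nu<\infty$ and $\gamma_3\ge\gamma_2$, take $t=1$ and use $\varepsilon\ge m^{-\gamma_2}\ge m^{-\gamma_3}$.
- Otherwise $\gamma':=\max\{\gamma_3,\gamma_4\}<\gamma_2$. Take $t$ between $\frac12(\gamma_2-\gamma')\log m$ and $(\gamma_2-\gamma')\log m$. The last term of (6) ensures that $P_3\le C$ or $P_4\le C$. It also gives $P_2\le Cm^{-\alpha(\gamma_2-\gamma')}(\log m)^{2\alpha+2}\le C$.

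In each case $\log(1/\pi_\theta)\le C(\log m+\log U)$, which has mean at most $Cm\varepsilon$. Lemma 2 with $u=\varepsilon$, Lemma 3 and Lemma 1(c) now give

$$\mathbb E[\mathcal K(\widehat\eta)\mid\tilde\eta]\le C\varepsilon_m+\tfrac12\epsilon\le C\varepsilon_m+\tfrac14\mathcal K(\tilde\eta).$$

Since $\omega<1$, we have $\bar\gamma:=\max_j\gamma_j<2$. Moreover, $\varepsilon_{2^l}\le2^{\bar\gamma(T-l)}(1+T-l)^2\varepsilon_{2^T}$ for $1\le l\le T$. Iterating the recursion and using $n/8<2^T\le n$, we obtain

$$\mathbb E\mathcal K(\widehat\eta_T)\le4^{-T}\log2+C\sum_{l=1}^T4^{l-T}\varepsilon_{2^l}\le C\varepsilon_n.\tag{13}$$

Lemma 1(c) completes the proof. ∎

## B Proof of Theorem 2

We use Assouad's method (Tsybakov, 2009, Chapter 2). Each hypothesis includes a pair of atoms of total mass $1/n$. These atoms enforce the source condition, but with constant probability they are absent from the sample.

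**Step 1: the hypotheses.** Symmetry of the loss gives $\sigma(-z)=1-\sigma(z)$ and makes $\mathsf w=W\circ\sigma$ even. Let $e',e'',e_1,\dots,e_d$ be orthonormal. For $\xi\in\{-1,1\}^d$ put

$$u_\xi=d^{-1/2}\sum_j\xi_je_j,\qquad f_\xi=a(e'+e''+bu_\xi),$$

where $a>0$ is a small constant and $0<b\le1$. The input law under $\rho_\xi$ is symmetric. It puts total mass $\frac14$ on $\pm e'$, mass $\frac18$ on $\pm e''$, mass $\varpi$ on each pair $\pm\kappa e_j$, and mass $1/n$ on $\pm x_\xi$. The remaining mass is at the origin. The point $x_\xi$ will lie in $E_\xi=\operatorname{span}(e',e'',u_\xi)$ and be orthogonal to $f_\xi$.

Set $\eta(x)=\sigma(\langle f_\xi,x\rangle)$. By symmetry the labels are balanced, so $\rho_\xi$ comes from a pair $(p,q)$.

Write $t=ab\kappa/\sqrt d$, $h=\mathsf w(a)/8$ and $\varsigma=\varpi\kappa^2\mathsf w(t)$. The space $E_\xi$ is invariant under $\mathbf H$, and in the basis $(e',e'',u_\xi)$,

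$$\mathbf H|_{E_\xi}=\mathbf D+\mathbf E,\qquad\mathbf D=\operatorname{diag}(2h,h,\varsigma),\qquad\mathbf E=\frac{\mathsf w(0)}n\,x_\xi\otimes x_\xi.$$

The other nonzero eigenvalues are $d-1$ copies of $\varsigma$. Any positive semidefinite $\mathbf E$ on $E_\xi$ of rank at most one with $\mathbf Ef_\xi=0$ can be realized by a choice of $x_\xi$.

**Step 2: parameters.** Let $\mu=n^{-(1-1/s)_+}$, and let $b_0$ be a small constant independent of $a$. We use one choice for each term of (6).

1. Take $d=\lceil n^{1-\gamma_1}\rceil$, $\varpi=d^{-\alpha}/2$, $\kappa=1$ and $b=d^{-\alpha r}$.
2. If $\gamma_2<\gamma_1$, take $d=\lceil n^{1-\gamma_2}\rceil$, $\varpi=d^{-\alpha}/2$, $\kappa=1$ and $b=b_0n^{-\omega/2}$.
3. If $\nu<\infty$ and $\max\{\gamma_3,\gamma_4\}<\gamma_1$, let $\varepsilon'$ be the last term of (6). Take $d=\lfloor c_1n\varepsilon'\rfloor$ with a small constant $c_1\le1$, together with $\varpi=1/n$ and $b=b_0n^{-\omega/2}$. Choose $\kappa$ so that
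$$t=\min\{(\alpha+1/s)\log n,\ \nu^{-1}\log(1/\varepsilon')\}\asymp\log n.$$

If the condition in choice 2 or 3 fails, the corresponding term of (6) is dominated by an earlier one. We claim that in every choice $d\to\infty$ and, for large $n$,

$$d\varpi\le\tfrac12,\qquad d\varpi\kappa^{2s}\le1,\qquad\varsigma\le Cd^{-\alpha},\qquad\varpi\min\{t^2,1\}\asymp1/n,\tag{14}$$

with $C$ independent of $a$. Choices 1 and 2 follow by substitution, noting that $t\le a$.

In choice 3 the loss is LR, so $\varsigma\le e^{-t}\kappa^2/n$. For $c_1$ small enough, depending on $a$,

$$\kappa^2=\frac{t^2d}{a^2b^2}\le n^{1+\omega}(\log n)^2\varepsilon'\le(\varepsilon')^{-1/s}\le n^{1/s}.$$

This proves the second claim of (14). If $t=(\alpha+1/s)\log n$, then $\varsigma\le n^{-\alpha}\le d^{-\alpha}$. Otherwise $e^{-t}=(\varepsilon')^{1/\nu}$, and

$$\varsigma d^\alpha\le n^{\alpha+\omega}(\log n)^2(\varepsilon')^{\alpha+1+1/\nu}\le1.$$

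The first and last claims hold because $\varepsilon'\to0$ and $t\to\infty$.

**Step 3: the source condition.** We construct $\mathbf E$ with

$$\|\mathbf E\|\le C\mu,\qquad\|\mathbf H^{-r}f_\xi\|\le Ca.\tag{15}$$

In this step and the next, $C$ is independent of $a$, $n$ and $\xi$. We work in coordinates on $E_\xi$. Note that $h\asymp1$ and that $\varsigma\le h/4$ for large $n$.

In choice 1, take $\mathbf E=0$. Then $\varsigma\asymp d^{-\alpha}$ gives (15). In choices 2 and 3 we have $b=b_0\mu^{\min\{r,1\}}$, and we distinguish two cases.

*If $r\le1$,* take $\mathbf E=\mu\,z\otimes z$ with $z=(-b,0,1)$, which is orthogonal to $f_\xi$. Every $v\in E_\xi$ satisfies $\|v\|^2\le3(v_1^2+v_2^2)+2\langle z,v\rangle^2$. Hence $\mathbf H\succeq(\mu/C)I$ on $E_\xi$. With $v_0=(\frac1{2h},\frac1h,0)$ we have $f_\xi/a=\mathbf Hv_0-\mathbf Ev_0+bu_\xi$. Therefore

$$\|\mathbf H^{-r}f_\xi\|/a\le\|\mathbf H^{1-r}v_0\|+C\mu^{-r}(\mu+b)\le C.$$

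*If $r>1$,* we make $f_\xi$ orthogonal to the lowest eigenvector on $E_\xi$. The vector

$$\bar v=\big(b(1-\varsigma/h),\ -b(2-\varsigma/h),\ 1\big)$$

is orthogonal to both $f_\xi$ and $\mathbf Df_\xi$. Hence $z=(\mathbf D-(\varsigma+b)I)\bar v$ is orthogonal to $f_\xi$. Its first two coordinates are $O(b)$ and its third is $-b$. For small $b_0$, we therefore have $\langle z,\bar v\rangle\le-b/2$ and $\varsigma+b<h$.

Take $\mathbf E=z\otimes z/|\langle z,\bar v\rangle|$. Then $\|\mathbf E\|\le Cb\le C\mu$, and

$$\mathbf H\bar v=\mathbf D\bar v-z=(\varsigma+b)\bar v.$$

Since $\mathbf H\succeq\mathbf D$ on $E_\xi$, the other two eigenvalues there are at least $h$. As $f_\xi\perp\bar v$, we get $\|\mathbf H^{-r}f_\xi\|\le h^{-r}\|f_\xi\|\le Ca$.

**Step 4: membership in $\mathcal P$.** By (14) and (15),

$$\mathbb E\|x\|^{2s}\le2+n^{-1}(Cn\mu)^s\le C,\qquad\operatorname{Tr}(\mathbf H\mathbf H_\lambda^{-1})\le\lambda^{-1/\alpha}\operatorname{Tr}\mathbf H^{1/\alpha}\le C\lambda^{-1/\alpha}.$$

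In choices 1 and 2, $|\langle f_\xi,x\rangle|\le a$ on the support. In choice 3 with $\nu>0$, we have $\mathbb E\max\{\beta,1/\beta\}^\nu\le e^{\nu a}+c_1$. Since $\Gamma>1$, Assumption 5 holds for small $a$ and $c_1$. Lemma 1(d) then gives $\mathrm{df}_\lambda\le C\lambda^{-1/\alpha}$.

Now rescale $x\mapsto\varrho x$ and $f_\xi\mapsto f_\xi/\varrho$. This leaves the statistical experiment and the ratio values unchanged. Assumptions 2–4 then hold with constants $Ca\varrho^{-1-2r}$, $C\varrho^{2/\alpha}$ and $C\varrho$ in place of $L$, $S$ and $R$. Choosing first $\varrho$, then $a$, and then $c_1$ small places every $\rho_\xi$ in $\mathcal P$. We keep the unscaled notation.

**Step 5: testing.** Suppose that $\xi$ and $\xi'$ differ only in coordinate $j$. The two distributions differ only on $\pm\kappa e_j$, $\pm x_\xi$ and $\pm x_{\xi'}$. By (14), their squared Hellinger distance is at most

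$$2/n+2\varpi(2\sigma(t)-1)^2\le C/n.$$

Le Cam's inequality gives $1-\mathrm{TV}(\rho_\xi^{\otimes n},\rho_{\xi'}^{\otimes n})\ge\frac12(1-C/(2n))^{2n}$, which is bounded away from zero.

Given any estimator $\widehat\beta=g(\widehat f)$, estimate $\xi_j$ by the sign of $\widehat f(\kappa e_j)$. For uniformly distributed $\xi$, each such test errs with probability bounded away from zero. By convexity, a wrong sign incurs at least the conditional excess risk of predicting $0$. By (8), this is at least a constant times $\min\{t^2,1\}$. Summing over $j$ and using (2) and (14), we obtain

$$\sup_\xi\mathbb E\,B_F(\beta,\widehat\beta)\gtrsim d\varpi\min\{t^2,1\}\asymp d/n.$$

The three choices of $d$ give the three terms of (6). ∎

## C Proof of Corollary 1

Run Algorithm 1 on $K$ disjoint samples of size $n'$. Replace each resulting $\widehat\eta$ by $(1-1/n')\widehat\eta+1/(2n')$. This keeps its values in $\mathcal I$ and increases $\mathcal K$ by at most $2/n'$. By (13), Markov's inequality and independence, some candidate has $\mathcal K\le C\varepsilon_{n'}$ with probability at least $1-2^{-K}\ge1-\delta/2$. Select the candidate with the largest likelihood on $Kn'$ further observations.

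Condition on the candidates, and fix one with label probabilities $\widehat\rho$ and risk $\mathcal K$. The variable $Z=\log(\rho(y\mid x)/\widehat\rho(y\mid x))$ satisfies $Z\le b:=\log(2n')$ and $\mathbb Ee^{-Z}=1$. With $\Phi(z)=e^z-1-z$, it follows that $\mathbb EZ=\mathbb E\Phi(-Z)=\mathcal K$.

Put $\kappa=1/(4+2b)$. For all $z\le b$,

$$\Phi(\pm\kappa z)\le\kappa^2(2+b)\Phi(-z)=\tfrac\kappa2\Phi(-z).$$

For $z\le0$ this follows from the power series of $\Phi$. For $0\le z\le b$ it follows from $\Phi(\pm\kappa z)\le\kappa^2z^2$ and $\Phi(-z)\ge z^2/(2+z)$. Hence $\mathbb Ee^{\pm\kappa Z}\le\exp(\pm\kappa\mathcal K+\kappa\mathcal K/2)$.

By Chernoff's bound and a union bound, with probability at least $1-\delta/2$, the hold-out average $\bar Z$ of every candidate satisfies

$$\tfrac12\mathcal K-u\le\bar Z\le\tfrac32\mathcal K+u,\qquad u=\frac{\log(4K/\delta)}{\kappa Kn'}\le\frac{C\log n'}{n'}\le C\varepsilon_{n'}.$$

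The selected candidate minimizes $\bar Z$, so its risk is at most $3\min\mathcal K+4u\le C\varepsilon_{n'}$. Lemma 1(c) gives the claim. ∎
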